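\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\def\bA{{\bm A}}\def\bB{{\bm B}}\def\bD{{\bm D}}\def\bG{{\bm G}}
\def\bI{{\bm I}}\def\bK{{\bm K}}\def\bM{{\bm M}}\def\bP{{\bm P}}
\def\bQ{{\bm Q}}\def\bR{{\bm R}}\def\bS{{\bm S}}\def\bU{{\bm U}}
\def\bV{{\bm V}}\def\bW{{\bm W}}\def\bX{{\bm X}}\def\bY{{\bm Y}}
\def\bZ{{\bm Z}}\def\be{{\bm e}}\def\bg{{\bm g}}\def\bv{{\bm v}}
\def\by{{\bm y}}\def\bz{{\bm z}}
\def\bXi{{\bm\Xi}}\def\bTh{{\bm\Theta}}\def\bLa{{\bm\Lambda}}
\def\oP{\overline{\bP}}\def\oQ{\overline{\bQ}}
\def\oR{\overline{\bR}}\def\oS{\overline{\bS}}
\def\T{^{\top}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Eigenvalue Separation and Minimax Error Bounds\\ for the Integrated Singular Value Decomposition}
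\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The integrated singular value decomposition (iSVD) of Chen et al.\ averages the projection matrices of $N$ Gaussian sketches and keeps the leading eigenspace. Their key theorem states that the eigenvectors of the expected projection are the left singular vectors, with strictly ordered eigenvalues. We determine how far apart these eigenvalues are. For every matrix, sketch size and pair of indices, the gap lies between $2/3$ and $1$ times a simple expression. We then obtain error bounds for every $N$. With oversampling $p\ge2$, the expected squared Frobenius error of the rank-$k$ iSVD is at most $1+O(\varepsilon+\sqrt\varepsilon)$ times the optimum, where $\varepsilon=(k+p)/(pN)$. This bound needs no spectral gap and does not depend on the size or the conditioning of the matrix. When $p=O(k)$ and no power steps are used, no rule for integrating the sketched subspaces has a better worst-case rate.
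\end{abstract}

\section{Introduction}

Random sketching is a standard way to compute a low-rank singular value decomposition (SVD) of a large matrix. Let $\bA=\bU\bm\Sigma\bV\T$ be a real $m\times n$ matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Its best rank-$k$ approximation has squared Frobenius error
\[
\Delta_k=\sum_{j>k}\sigma_j^2 .
\]
Projection onto one Gaussian sketch of dimension $\ell=k+p$, with $p\ge2$, has expected squared error at most $(1+\frac{k}{p-1})\Delta_k$ \cite{HMT}. The single-sketch error is now known quite precisely \cite{EW,WT}.

Chen et al.\ \cite{C16} proposed the integrated SVD (iSVD), which averages the projection matrices of $N$ independent sketches. The method rests on their key theorem \cite[Theorem 2.1]{C16}, which also appears in \cite{C20}. The expected projection equals $\bU\bLa\bU\T$ with $\bLa$ diagonal, and the entries of $\bLa$ decrease strictly if the singular values do. This gives consistency as $N\to\infty$ for a fixed matrix. It does not say how many sketches are needed, since the gaps in $\bLa$ are not estimated.

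Several related results are available. The eigenvalues in $\bLa$ have been approximated when the stable rank of $\bA$ exceeds a multiple of $\ell$ \cite{DLLM,DR}. The relative error is of the order of the inverse square root of the stable rank, so small gaps are not resolved. For $\ell=1$, an upper bound on ratios of the eigenvalues is given in \cite{DTV}. Finite-sample bounds for averaged projections have been proved when each projection is already accurate \cite{FWWZ} or the matrix is close to low rank \cite{SLL}.

In this article, we make the key theorem quantitative without any such assumption, and we derive the worst-case error of iSVD from it. The results are as follows.
\begin{itemize}
\item Theorem~\ref{thm:key} bounds every gap of $\bLa$ from both sides, and the two bounds differ by a factor $3/2$. It also gives the gaps between the retained and discarded directions explicitly in terms of the singular values, up to absolute constants.
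\item Theorem~\ref{thm:sub} replaces the consistency of the integrated subspace by a mean square bound that holds for every $N$ and has no logarithmic factor.
\item Theorem~\ref{thm:low} gives a relative error bound for the rank-$k$ iSVD that is uniform over all matrices.
\item Theorem~\ref{thm:lower} gives lower bounds for every integration rule. In particular, if $2\le p=O(k)$ and no power steps are used, the number of sketches needed for relative excess error $\delta\le1$ is of exact order $\ell/(p\delta^2)$ in the worst case.
\end{itemize}

Section~\ref{sec:pop} treats the population average and Section~\ref{sec:stat} the finite-sample errors. Section~\ref{sec:con} concludes. Proofs are in the Appendix.

Vectors and matrices are set in bold face. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Index sets used as subscripts select blocks. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Table~\ref{tab} collects the other recurring symbols.

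\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
$r$, $\ell=k+p$ & Rank of $\bA$ and dimension of each sketch\\
$q$, $N$ & Number of power steps and number of sketches\\
$a_j$, $b_j$, $\bD$ & $a_j=\sigma_j^{4q+2}$, $b_j=1/a_j$, $\bD=\diag(a_1,\dots,a_r)$\\
$\lambda_j$, $\mu_j$ & Diagonal entries of $\bLa$ and of $\bI-\bLa$\\
$H$, $T$ & The index sets $\{1,\dots,\ell\}$ and $\{\ell+1,\dots,r\}$\\
$a_*$, $\mu_*$, etc. & The subscript $*$ stands for the index $\ell+1$\\
$L$, $\beta$ & $L=\sum_{i\in H}\mu_i=\sum_{j\in T}\lambda_j$ and $\beta=\sum_{i\in H}b_i$\\
\hline
\end{tabular}
\caption{Recurring notation.}\label{tab}
\end{table}

\section{Population Averaging of Random Sketches}\label{sec:pop}

We recall the algorithm in Section~\ref{sec:alg} and state the strengthened key theorem in Section~\ref{sec:sep}.

\subsection{The Integrated SVD}\label{sec:alg}

Let $\bm\Omega_{[1]},\dots,\bm\Omega_{[N]}$ be independent $n\times\ell$ standard Gaussian matrices. The iSVD of \cite{C16} has three steps.
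\begin{enumerate}
\item Let $\bP_{[s]}$ be the orthogonal projection onto the range of $(\bA\bA\T)^q\bA\bm\Omega_{[s]}$.
\item Let $\oQ$ minimize $\sum_s\|\bP_{[s]}-\bQ\bQ\T\|_F^2$ over matrices $\bQ$ with $\ell$ orthonormal columns. Equivalently, $\oQ$ spans a leading $\ell$-dimensional eigenspace of $\oP=N^{-1}\sum_s\bP_{[s]}$.
\item Return the rank-$k$ truncated SVD $\widehat\bA_k$ of $\oQ\,\oQ\T\bA$.
\end{enumerate}
As in the statistical analysis of \cite{C16}, we take $\oQ$ to be an exact minimizer. Ties may be broken in any measurable way.

If $r\le\ell$, one sketch recovers the range of $\bA$, so we assume $1\le\ell<r$. All the subspaces above then lie in the range of $\bA$, and we use the first $r$ left singular vectors as coordinates. Each $\bP_{[s]}$ becomes a copy of
\[
\bP=\bD^{1/2}\bG(\bG\T\bD\bG)^{-1}\bG\T\bD^{1/2},
\]
where $\bG$ is an $r\times\ell$ standard Gaussian matrix. Changing the signs of rows of $\bG$ shows that $E\bP=\bLa$ is diagonal \cite{C16}. Also $0<P_{jj}<1$ almost surely, so $0<\lambda_j<1$.

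We often use the following \emph{duality}. The orthogonal complement of the range of $\bD^{1/2}\bG$ is the image under $\bD^{-1/2}$ of a uniformly distributed subspace of dimension $r-\ell$. Hence $\bR=\bI-\bP$ follows the same model, with $(a_j,\ell,\lambda_j)$ replaced by $(b_j,r-\ell,\mu_j)$ and the order of the indices reversed.

\subsection{Separation of the Eigenvalues}\label{sec:sep}

Let $\pi_j=a_j/(a_j+\kappa)$, where $\kappa>0$ is determined by $\sum_{j\le r}\pi_j=\ell$. These are the surrogate eigenvalues of \cite{DLLM}. The next theorem is proved in Appendix~\ref{app:key}.

\begin{thm}[Separation induced by population averaging]\label{thm:key}
For every $\bA$, $q\ge0$ and $1\le\ell<r$, the following hold.

(a) For all $i<j\le r$,
\begin{equation}\label{eq:gap}
\frac23\Big(1-\frac{a_j}{a_i}\Big)\lambda_i(1-\lambda_j)\ \le\ \lambda_i-\lambda_j\ \le\ \Big(1-\frac{a_j}{a_i}\Big)\lambda_i(1-\lambda_j).
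\end{equation}
The upper bound is attained when $r=2$. The constant $2/3$ cannot be replaced by a number larger than $3/4$.

(b) For $i\le\ell<j$, the ratios $\lambda_i/\pi_i$ and $(1-\lambda_j)/(1-\pi_j)$ lie in $[1/2,2]$, and
\[
\tfrac16(\pi_i-\pi_j)\le\lambda_i-\lambda_j\le4(\pi_i-\pi_j).
\]
\end{thm}

The strict ordering in \cite[Theorem 2.1]{C16} follows from the lower bound in \eqref{eq:gap}. The bounds are relative to the gap itself, so they keep their accuracy as $\sigma_j$ approaches $\sigma_i$. The upper bound says that $(\lambda_i/\mu_i)/(\lambda_j/\mu_j)\le a_i/a_j$. For $\ell=1$, this strengthens the inequality $\lambda_i/\lambda_j\le a_i/a_j$ of \cite[Proposition 2]{DTV}.

For an illustration, take the example in \cite{C20}, where $(a_1,a_2,a_3)=(27,24,2)$ and $\ell=2$. The average of $10^8$ sketches reported there is $\diag(0.8452,0.8323,0.3226)$. Its two consecutive gaps are $0.82$ and $0.99$ times the upper bound in \eqref{eq:gap}.

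Theorem~\ref{thm:key} comes from the following lemma, proved in Appendix~\ref{app:id}. The proof in \cite{C16} exchanges two rows of $\bG$. We average over all rotations of the two rows, and this average can be computed exactly.

\begin{lem}\label{lem:id}
For $i\ne j$, let $c_{ij}=\Cov(P_{ii},P_{jj})+EP_{ij}^2$. Then
\begin{align}
&a_i(\lambda_i-\lambda_j)=(a_i-a_j)(\lambda_i\mu_j-c_{ij}),\label{eq:id1}\\
&\textstyle\sum_{j\ne i}c_{ij}=\lambda_i\mu_i-2\Var(P_{ii}),\label{eq:id2}\\
&0\le c_{ij}\le\tfrac13(\lambda_i\mu_i\lambda_j\mu_j)^{1/2}.\label{eq:id3}
\end{align}
\end{lem}

\section{Statistical Analysis}\label{sec:stat}

We first state a weighted error bound. Two choices of weights then give the subspace error and the low-rank approximation error. The lower bounds come last.

\medskip\noindent{\bf A weighted bound.}
For $i\in H$ and $j\in T$, put
\[
x_i=1-\|\be_i\T\oQ\|^2,\qquad y_j=\|\be_j\T\oQ\|^2,\qquad x=\sum_{i\in H}x_i=\sum_{j\in T}y_j .
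\]
Let $w_{ij}=x_iy_j/x$, with $w_{ij}=0$ if $x=0$. The array $(w_{ij})$ has row sums $x_i$ and column sums $y_j$. It matches the mass lost by the leading singular directions with the mass gained by the others. The next lemma is proved in Appendix~\ref{app:main}.

\begin{lem}\label{lem:main}
For nonnegative weights $d=(d_1,\dots,d_\ell)$, define
\[
F(d)=\sum_{i\in H,\,j\in T}w_{ij}d_i\Big(1-\frac{\mu_i}{\mu_j}\Big)^2,\qquad
\Phi(d)=\frac1{N\mu_*}\Big(\sum_{i\in H}d_i\mu_i+\frac L{\mu_*}\max_{i\in H}d_i\mu_i\Big).
\]
Then $EF(d)\le C\Phi(d)$ for every $N\ge1$.
\end{lem}

Theorem~\ref{thm:key} converts the factors $1-\mu_i/\mu_j$ into relative gaps of singular values. This leads to the next two theorems, whose proofs are in Appendix~\ref{app:upper}.

\medskip\noindent{\bf Subspace error.}
The following is a finite-sample form of \cite[Theorem 4.3(a)]{C16}. Here $\bU_\ell$ consists of the $\ell$ leading left singular vectors.

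\begin{thm}[Error of the integrated subspace]\label{thm:sub}
Suppose $\gamma=1-a_{\ell+1}/a_\ell>0$, and let
\[
\varrho=\min_{a_{\ell+1}\le t\le a_\ell}\ \sum_{j=1}^r\min\Big\{\frac{a_j}t,\frac t{a_j}\Big\}\le r .
\]
Then, for every $N\ge1$,
\[
E\|\oQ\,\oQ\T-\bU_\ell\bU_\ell\T\|_F^2\le\frac{C\varrho}{N\gamma^2}.
\]
\end{thm}

The quantity $\varrho$ is an effective number of singular values near the cut at $\ell$. Singular values far above or far below the cut contribute little.

\medskip\noindent{\bf Low-rank approximation error.}
For a fixed matrix with separated singular values, an $O_p(N^{-1})$ remainder is stated in \cite[Section 4]{C16}. The next bound holds for all matrices with one constant.

\begin{thm}[Uniform relative error]\label{thm:low}
Let $k\ge1$, $p\ge2$, $q\ge0$, $N\ge1$ and $\varepsilon=\ell/(pN)$. For every $\bA$,
\begin{equation}\label{eq:low}
E\|\bA-\widehat\bA_k\|_F^2-\Delta_k\ \le\ E\|\bA-\oQ\,\oQ\T\bA\|_F^2-\Delta_\ell\ \le\ C(\varepsilon+\sqrt\varepsilon)\,\Delta_k .
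\end{equation}
\end{thm}

For $N=1$ and $p\le k$, this has the order $k/p$ of the single-sketch bound. As $N$ grows, the relative excess error tends to zero uniformly in $\bA$, while the sketch dimension stays fixed.

\medskip\noindent{\bf Lower bounds.}
An \emph{integration rule} is any measurable map from $(\bP_{[1]},\dots,\bP_{[N]})$, given in the original coordinates, to a matrix $\oQ$ with $\ell$ orthonormal columns. It takes the place of Step 2 of iSVD. The proof of the next theorem, in Appendix~\ref{app:lower}, adapts Wahl's van Trees argument on the orthogonal group \cite{W}.

\begin{thm}[Limits of integration]\label{thm:lower}
Fix $N\ge1$ and any integration rule.

(a) Let $q=0$, $k,p\ge1$ and $\varepsilon=\ell/(pN)$. There is a nonsingular matrix $\bA$ of order $\ell+p$ such that
\[
E\|\bA-\widehat\bA_k\|_F^2-\Delta_k\ge\frac k{16\ell}\max\{\varepsilon,\sqrt\varepsilon\}\,\Delta_k .
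\]

(b) Let $1\le\ell<r$ and $0<\gamma\le1/2$. There is a nonsingular matrix $\bA$ of order $r$ with $1-a_{\ell+1}/a_\ell=\gamma$ such that
\[
E\|\oQ\,\oQ\T-\bU_\ell\bU_\ell\T\|_F^2\ge\min\Big\{\frac{\ell(r-\ell)}r,\ \frac r{8N\gamma^2}\Big\}.
\]
\end{thm}

The loss in (b) never exceeds $4\ell(r-\ell)/r$. Thus Theorem~\ref{thm:sub} has the optimal worst-case order for given $r$, $\ell$, $N$ and $\gamma\le1/2$. For $q=0$ and $2\le p=O(k)$, Theorems~\ref{thm:low} and \ref{thm:lower}(a) give
\[
\sup_{\bA}\frac{E\|\bA-\widehat\bA_k\|_F^2}{\Delta_k}-1\ \asymp\ \frac k{pN}+\sqrt{\frac k{pN}},
\]
and no integration rule has a smaller order. In particular, the rate $N^{-1}$ cannot hold uniformly in $\bA$.

\section{Conclusions}\label{sec:con}

We have bounded the eigenvalue gaps in the key theorem of \cite{C16} from both sides for every matrix. The bounds lead to finite-sample guarantees for iSVD that do not require any single sketch to be accurate. They also show that averaging projection matrices is a minimax rate-optimal way to integrate sketched subspaces, in the ranges stated above.

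Some questions remain. The best lower constant in \eqref{eq:gap} is only located in $[2/3,3/4]$. We do not claim that the rank-$k$ bound is sharp when $p\gg k$ or $q\ge1$. We have also not analyzed the effect of solving the integration problem inexactly.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:id}}\label{app:id}

Let $\bz_1\T,\dots,\bz_r\T$ be the rows of $\bG$, and fix $i\ne j$. Replacing $(\bz_i,\bz_j)$ by
\[
(\bz_i\cos\phi+\bz_j\sin\phi,\ -\bz_i\sin\phi+\bz_j\cos\phi)
\]
preserves the law of $\bG$. Let $\xi_i$ and $\xi_j$ be the averages of $P_{ii}$ and $P_{jj}$ over $\phi\in[0,2\pi]$. Then $E\xi_i=\lambda_i$ and $\Var(\xi_i)\le\Var(P_{ii})$, and likewise for $j$.

(i) \emph{The two averages satisfy}
\begin{equation}\label{eq:odds}
a_i\xi_j(1-\xi_i)=a_j\xi_i(1-\xi_j).
\end{equation}
For $\eta>0$, let $\bB_0=\eta\bI+\sum_{l\ne i,j}a_l\bz_l\bz_l\T$. The eigenvalues $t_1,t_2\ge0$ of $[\bz_i,\bz_j]\T\bB_0^{-1}[\bz_i,\bz_j]$ do not depend on $\phi$. After a shift of $\phi$,
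\[
\frac{\det(\bG\T\bD\bG+\eta\bI)}{\det\bB_0}=u^2\cos^2\phi+v^2\sin^2\phi,
\]
where $u=\sqrt{(1+a_it_1)(1+a_jt_2)}$ and $v=\sqrt{(1+a_it_2)(1+a_jt_1)}$. The logarithm of the right side has average $2\log\frac{u+v}2$. Applying $a_i\,\partial/\partial a_i$ shows that the average of $a_i\bz_i\T(\bG\T\bD\bG+\eta\bI)^{-1}\bz_i$ is
\[
\xi_i^\eta=\frac1{u+v}\Big(\frac{u\,a_it_1}{1+a_it_1}+\frac{v\,a_it_2}{1+a_it_2}\Big).
\]
Put $\rho_l=\sqrt{(1+a_it_l)(1+a_jt_l)}$. The ratio of $u/(1+a_it_1)$ to $v/(1+a_it_2)$ is $\rho_2/\rho_1$, so
\[
\frac{\xi_i^\eta}{a_i(1-\xi_i^\eta)}=\frac{t_1\rho_2+t_2\rho_1}{\rho_1+\rho_2}.
\]
The right side is symmetric in $i$ and $j$. Hence \eqref{eq:odds} holds for $\xi_i^\eta,\xi_j^\eta$, and bounded convergence as $\eta\to0$ proves the claim.

(ii) \emph{We have $c_{ij}=\Cov(\xi_i,\xi_j)$.} Let $h_{ij}=\bz_i\T(\bG\T\bD\bG)^{-1}\bz_j=P_{ij}/\sqrt{a_ia_j}$, and define $h_{ii},h_{jj}$ in the same way. Along the rotation,
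\[
\frac{dh_{ij}}{d\phi}=h_{jj}-h_{ii}-(a_i-a_j)(h_{ii}h_{jj}+h_{ij}^2).
\]
The left side averages to zero. Multiplying by $a_ia_j$ and taking expectations gives
\[
a_i\lambda_j-a_j\lambda_i=(a_i-a_j)(c_{ij}+\lambda_i\lambda_j),
\]
which is equivalent to \eqref{eq:id1}. By \eqref{eq:odds}, the left side also equals $(a_i-a_j)E\xi_i\xi_j$. This proves the claim if $a_i\ne a_j$, and continuity in $a_i$ covers the remaining case.

(iii) \emph{The inequalities.} By \eqref{eq:odds}, $\xi_j$ is an increasing function of $\xi_i$, so $c_{ij}\ge0$. Equation \eqref{eq:id2} follows from $\tr\bP=\ell$ and $\sum_{j\ne i}P_{ij}^2=P_{ii}-P_{ii}^2$. Write $v_i=\lambda_i\mu_i$. As all terms of the sum in \eqref{eq:id2} are nonnegative, $2\Var(\xi_i)\le v_i-c_{ij}$, and likewise for $j$. Therefore
\[
4c_{ij}^2\le(v_i-c_{ij})(v_j-c_{ij})\le(\sqrt{v_iv_j}-c_{ij})^2 .
\]
Since $c_{ij}\le\min\{v_i,v_j\}$, this gives \eqref{eq:id3}.\qed

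\subsection{Proof of Theorem~\ref{thm:key}}\label{app:key}

(a) For $i<j$, \eqref{eq:odds} gives $\xi_i\ge\xi_j$, so $\lambda_i\ge\lambda_j$. Then \eqref{eq:id3} implies $0\le c_{ij}\le\lambda_i\mu_j/3$, and \eqref{eq:gap} follows from \eqref{eq:id1}. If $r=2$, the average $\xi_1$ is not random, so $c_{12}=0$.

For the last assertion, take $\ell=1$ and $(a_1,a_2,a_3)=(1,\eta,\eta)$. For the pair $(2,3)$ we have $\xi_2=\xi_3=f/2$, where $f=\eta\chi_2^2/(\chi_1^2+\eta\chi_2^2)$ with independent chi-square variables. Write $\chi_1^2=g^2$ and substitute $g=(\eta\chi_2^2)^{1/2}t$ in the Gaussian integral. By dominated convergence, as $\eta\to0$,
\[
Ef\to0,\qquad \frac{Ef^2}{Ef}\to\frac{\int(1+t^2)^{-2}dt}{\int(1+t^2)^{-1}dt}=\frac12 .
\]
Thus $c_{23}/(\lambda_2\mu_3)\to1/4$. Increasing $a_2$ slightly and using \eqref{eq:id1} rules out any constant above $3/4$.

(b) Define $\kappa_j=a_j\mu_j/\lambda_j$, so that $\lambda_j=a_j/(a_j+\kappa_j)$. Equation \eqref{eq:id1} becomes
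\begin{equation}\label{eq:kap}
(a_i-a_j)c_{ij}=\lambda_i\lambda_j(\kappa_i-\kappa_j).
\end{equation}
In particular, $\kappa_1\ge\dots\ge\kappa_r$. Using $\sum_j\lambda_j=\ell$, we obtain
\[
\ell-\sum_j\frac{a_j}{a_j+\kappa_i}=\sum_j\frac{\lambda_j(\kappa_i-\kappa_j)}{a_j+\kappa_i}
=\sum_{j\ne i}\frac{c_{ij}}{\lambda_i}\,\frac{a_i-a_j}{a_j+\kappa_i}\in[-\mu_i,\lambda_i].
\]
The inclusion holds because $\sum_{j\ne i}c_{ij}/\lambda_i\le\mu_i$ and the last fraction lies in $[-1,\lambda_i/\mu_i]$. Using $\sum_j\pi_j=\ell$ instead, the same quantity equals
\[
\Big(1-\frac{\lambda_i}{\pi_i}\Big)\sum_j\pi_j\frac{a_i+\kappa_i}{a_j+\kappa_i}.
\]
For $i\le\ell$, this sum is at least $\sum_{j\ge i}\pi_j\ge1$. Hence $-\mu_i\le1-\lambda_i/\pi_i\le\lambda_i$, which gives $\pi_i/2\le\lambda_i\le2\pi_i$. Duality replaces $\pi_j$ by $1-\pi_j$ and gives the bound on $\mu_j$. Finally, combine \eqref{eq:gap} with $\pi_i-\pi_j=(1-a_j/a_i)\pi_i(1-\pi_j)$.\qed

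\medskip
We record two further consequences of \eqref{eq:kap} and \eqref{eq:id2}. First, $\lambda_j(\kappa_i-\kappa_j)\le a_ic_{ij}/\lambda_i$ for $j>i$, so
\begin{equation}\label{eq:row}
\sum_{j\ge i}\lambda_j(\kappa_i-\kappa_j)\le\lambda_i\kappa_i ,
\end{equation}
where every term is nonnegative. Second, $c_{i*}\ge b_i\lambda_i\lambda_*(\kappa_i-\kappa_*)\ge\lambda_*(\mu_i-\kappa_*b_i)$ for $i\in H$. Summing over $i$ gives
\begin{equation}\label{eq:col}
L\le\mu_*+\kappa_*\beta .
\end{equation}

\subsection{Auxiliary Results on Gaussian Matrices}

We use three standard facts. A nonnegative quadratic form $f$ in a centered Gaussian vector satisfies $Ef^2\le3(Ef)^2$. Next, let $\bG$ be standard Gaussian and let $\bX,\bY$ be fixed. Gordon's bound on the expected norm and Gaussian concentration \cite[Propositions 10.1 and 10.3]{HMT} give
\begin{equation}\label{eq:G1}
E\big(\|\bX\bG\bY\|-\|\bX\|_F\|\bY\|\big)_+^4\le C\|\bX\|^4\|\bY\|_F^4 .
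\end{equation}
Finally, for fixed symmetric $\bK$,
\begin{multline}\label{eq:G2}
\big(E\|\bX(\bG\bK\bG\T-(\tr\bK)\bI)\bY\|^4\big)^{1/4}\\
\le C\big(\|\bX\|_F\|\bK\|\|\bY\|_F+\|\bX\|_F\|\bK\|_F\|\bY\|+\|\bX\|\|\bK\|_F\|\bY\|_F\big).
\end{multline}
To see this, use Jensen's inequality to replace $(\tr\bK)\bI$ by $\bG_0\bK\bG_0\T$, where $\bG_0$ is an independent copy of $\bG$. The difference is then $\bG_+\bK\bG_-\T+\bG_-\bK\bG_+\T$, with independent standard Gaussian $\bG_\pm=(\bG\pm\bG_0)/\sqrt2$. Apply \eqref{eq:G1} to the two Gaussian factors in turn, and the first fact to the Frobenius norm that arises.

\begin{lem}\label{lem:count}
Let $\bg_1,\dots,\bg_h$ be independent standard Gaussian vectors in $\mathbb R^h$, and let $\eta,\alpha_1,\dots,\alpha_h>0$. Put $\bK=(\eta\bI+\sum_j\alpha_j\bg_j\bg_j\T)^{-1}$ and $\nu=\eta\tr\bK$. For any $J\subset\{1,\dots,h\}$,
\[
E\nu^2\le(|J|+1)E\nu+\eta\sum_{j\notin J}\alpha_j^{-1},\qquad
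E\nu\le3\Big(\eta\sum_j\alpha_j^{-1}\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
Let $t_j=\alpha_j\bg_j\T\bK\bg_j\in[0,1]$, so that $\sum_j(1-t_j)=\nu$. Gaussian integration by parts in $\bg_j$ gives
\[
\alpha_j^{-1}Et_j=E[(1-t_j)\tr\bK]-E[\alpha_j\bg_j\T\bK^2\bg_j].
\]
With a prime denoting $d/d\eta$, we have $\eta\sum_j\alpha_j\bg_j\T\bK^2\bg_j=\nu-\eta^2\tr\bK^2=\eta\nu'$. Multiply the display by $\eta$ and sum over $j\notin J$ to get
\[
E[\nu(\nu-|J|)]\le\eta\sum_{j\notin J}\alpha_j^{-1}+\eta E\nu' .
\]
The first claim follows since $\eta\nu'\le\nu$.

Now take $J=\emptyset$ and $\omega=\sum_j\alpha_j^{-1}$. The first claim gives $E\nu\le1+\sqrt{\eta\omega}$, which suffices when $\eta\ge1/\omega$. Since $\nu^2\ge\eta^2\tr\bK^2=\nu-\eta\nu'$, we also have $E\nu-2\eta E\nu'\le\eta\omega$. This says that $\eta^{-1/2}E\nu+\omega\eta^{1/2}$ is nondecreasing. Its value at $\eta=1/\omega$ is at most $3\sqrt\omega$, which covers $\eta\le1/\omega$.
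\end{proof}

\begin{lem}\label{lem:two}
Let $\bR_{[s]}=\bI-\bP_{[s]}$. There is an absolute constant $c_1>0$ such that $(\bR_{[1]}+\bR_{[2]})_{TT}\succeq c_1\mu_*\bI$ with probability at least $1/4$.
\end{lem}

\begin{proof}
Rescale $\bD$ so that $\kappa=1$, and let $\rho=\sum_{j\in T}\pi_j/\pi_*$. Then $\beta=\sum_{i\in H}(1-\pi_i)/\pi_i\le\rho$.

Write $\bD_H,\bD_T$ for the diagonal blocks of $\bD$ and $\bG_H,\bG_T$ for the row blocks of $\bG$. The range of a sketch is the graph of $\bX=\bD_T^{1/2}\bG_T\bG_H^{-1}\bD_H^{-1/2}$, so $\bR_{TT}=(\bI+\bX\bX\T)^{-1}$. Let $\omega_l$ be the eigenvalues of $(\bG_H\T\bD_H\bG_H)^{-1}$. Then
\[
(\bI+\bD_T)^{-1/2}\bX\bX\T(\bI+\bD_T)^{-1/2}=\pi_*\bZ,\qquad \bZ=\sum_l\omega_l\by_l\by_l\T .
\]
Given $\bG_H$, the $\by_l$ are independent centered Gaussian vectors with covariance $\diag(\pi_j/\pi_*)_{j\in T}$. This covariance has norm $1$ and trace $\rho$. We have
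\[
\bR_{TT}\succeq(\bI+\bD_T)^{-1/2}(\bI+\bZ)^{-1}(\bI+\bD_T)^{-1/2},
\]
and $(\bI+\bD_T)^{-1}\succeq(\mu_*/2)\bI$ by Theorem~\ref{thm:key}(b). It therefore suffices to show that $\sum_{s=1}^2(\bI+\bZ_{[s]})^{-1}\succeq c\bI$ with probability at least $1/4$.

Let $\delta\in(0,1)$ be a small absolute constant and put $\eta=\delta^2\rho$. By Lemma~\ref{lem:count} and Markov's inequality, with probability at least $1/2$,
\[
\sum\frac{\eta\omega_l}{1+\eta\omega_l}\le12\delta\rho,
\]
where the sum runs over both sketches. Condition on two blocks $\bG_H$ for which this holds. Call $\omega_l$ large if it exceeds $1/\eta$, and small otherwise. There are $h\le24\delta\rho$ large values, and the small ones sum to at most $24/\delta$.

Let $\bY$ have as columns the $h$ vectors $\by_l$ with large $\omega_l$. By \eqref{eq:G2},
\[
E\|\bY\T\bY-\rho\bI\|\le C(h+\sqrt{h\rho})\le C\sqrt\delta\,\rho .
\]
By \eqref{eq:G1}, the part of each $\bZ_{[s]}$ with small $\omega_l$ has expected norm at most $C/\delta^2$. We can thus fix $\delta$ and an absolute $C_1$ so that, with conditional probability at least $1/2$, both small parts have norm at most $C_1$ and $\|\bY\T\bY-\rho\bI\|\le\rho/4$.

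On this event, let $\bm\Pi_s$ project onto the span of the columns of $\bY$ from sketch $s$, with $\bm\Pi_s=\bm0$ if there are none. Then
\[
\bm\Pi_1+\bm\Pi_2\preceq\frac4{3\rho}\bY\bY\T\preceq\frac53\bI,\qquad
(\bI+\bZ_{[s]})^{-1}\succeq\frac{\bI-\bm\Pi_s}{1+C_1}.
\]
Summing over $s$ finishes the proof.
\end{proof}

The last auxiliary result approximates $\bR$ by a matrix that is conditionally quadratic in Gaussian variables. By duality, on a possibly enlarged probability space,
\[
\bR=\bY\bB^{-1}\bY\T,\qquad \bB=\bY\T\bY=\bB_H+\bB_T .
\]
Here $\bY$ has rows $\sqrt{b_j}\,\bg_j\T$, the $\bg_j$ are independent standard Gaussian vectors in $\mathbb R^{r-\ell}$, $\bB_H=\bY_H\T\bY_H$ and $\bB_T=\bY_T\T\bY_T$. Replace $\bB_H$ by its mean $\beta\bI$ and define
\begin{equation}\label{eq:S}
\bK=(\beta\bI+\bB_T)^{-1},\qquad \tau=\tr\bK,\qquad \bS=\bY\bK\bY\T .
\end{equation}
Let $E_T$ denote expectation given $\bY_T$, and put $\bar\kappa=L/\beta$.

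\begin{lem}\label{lem:S}
(a) We have $\tr\bR_{HH}\le\beta\tau+\tr\bS_{HH}$ and $L\le\beta E\tau$.

(b) If $\mu_*\le1/4$, then for all $i\in H$,
\[
\tfrac23\bar\kappa\le\kappa_*\le\kappa_1\le4\bar\kappa,\qquad b_i\bar\kappa\le2\mu_i,\qquad E\tau^2\le C\bar\kappa^2,\qquad
E\|\be_i\T(\bR-\bS)\|^2\le C\mu_i\mu_* .
\]
\end{lem}

\begin{proof}
(a) From $\bB^{-1}\succeq2\bK-\bK\bB\bK$ we get
\[
\tr\bR_{HH}=\tr(\bI-\bB^{-1}\bB_T)\le\beta\tau+\tr\{\bK\bB_T\bK(\bB_H-\beta\bI)\}.
\]
The last term has mean zero and is at most $\tr(\bK\bB_H)=\tr\bS_{HH}$.

(b) Here $\lambda_i\ge3/4$ for $i\le\ell+1$, so $L\ge3/4$. The terms $j=\ell,\ell+1$ of \eqref{eq:row} with $i=1$ give $\frac32(\kappa_1-\kappa_\ell)\le\kappa_1$, that is, $\kappa_1\le3\kappa_\ell$. Also $L=\sum_{i\in H}b_i\lambda_i\kappa_i\ge\frac34\beta\kappa_\ell$, so $\kappa_1\le4\bar\kappa$. Since $\mu_*\le L/3$, \eqref{eq:col} gives $\kappa_*\ge\frac23\bar\kappa$. It follows that $b_i\bar\kappa\le\frac32b_i\kappa_i\le2\mu_i$.

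Apply Lemma~\ref{lem:count} to $\nu=\beta\tau$ with $J=\{j\in T:\lambda_j>1/2\}$. We have $|J|\le2L$ and $\sum_{j\in T\setminus J}a_j\le2\kappa_1L$. Hence $E\nu^2\le4L\,E\nu+8L^2$, and $E\tau^2\le C\bar\kappa^2$.

For the last claim, use $\bR\bS=\bS\bR=\bS$ and $E_TS_{ii}=b_i\tau$. Given $\bY_T$ and $\bg_i$, the mean of $\bB$ is $\bK^{-1}+b_i(\bg_i\bg_i\T-\bI)$. Thus $E_T(\bS^2)_{ii}=b_i\tau+b_i^2(\tau^2+\tr\bK^2)$, and by (a),
\[
E\|\be_i\T(\bR-\bS)\|^2\le\mu_i-b_iE\tau+2b_i^2E\tau^2\le b_i(\kappa_1-\bar\kappa)+C\mu_i^2 .
\]
Multiply the terms $j\in H$ of \eqref{eq:row}, with $i=1$, by $b_j\le b_\ell$. Since $\sum_{j\in H}b_j\lambda_j\ge\beta-b_\ell L$, we obtain $\kappa_1(\beta-b_\ell L)-L\le b_\ell\kappa_1$. Therefore
\[
\kappa_1-\bar\kappa\le\kappa_1b_\ell(1+L)/\beta\le Cb_\ell\bar\kappa^2\le C\mu_*\bar\kappa ,
\]
and the claim follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:main}

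Let $\oR=\bI-\oP$ and $\bXi=\oR-\diag(\mu_j)$. As the $\bR_{[s]}$ are independent projections,
\begin{equation}\label{eq:var}
E\|\be_j\T\bXi\|^2=\lambda_j\mu_j/N\qquad(1\le j\le r).
\end{equation}
Let $\bW$ be an orthonormal basis of the complement of $\oQ$, and let $\theta$ be the $(\ell+1)$th smallest eigenvalue of $\oR$. Then $\oR\bW=\bW\bTh$ with $\bTh\succeq\theta\bI$, and $\oR\,\oQ=\oQ\bTh_0$ with $\bTh_0\preceq\theta\bI$. By the minimax principle, $\theta$ is at least the smallest eigenvalue of $\oR_{TT}$. Also $\theta\ge1/N$, because $\oR\succeq\bR_{[1]}/N$. Define the event
\[
\mathcal G=\{\theta\ge c_0\mu_*\},\qquad c_0=c_1/32 .
\]
On $\mathcal G$ we have $\theta\ge c(\mu_*+1/N)$. We write $F$ and $\Phi$ for $F(d)$ and $\Phi(d)$.

\medskip
(i) \emph{The complement of $\mathcal G$ is negligible.} We have $F\le\sum_id_ix_i$ and $x_i\le\overline R_{ii}/\theta\le\sum_s(\bR_{[s]})_{ii}$. Fix $s$. For $N\ge3$, the other sketches contain at least $N/4$ disjoint pairs. If $\mathcal G$ fails, fewer than $N/32$ of these pairs satisfy the inequality in Lemma~\ref{lem:two}. This last event is independent of $\bR_{[s]}$, and its probability is at most $e^{-N/128}$ by Chernoff's bound. Enlarging the constant to cover $N\le2$, we get
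\[
E[F\,1_{\mathcal G^c}]\le CNe^{-N/128}\sum_id_i\mu_i\le C\Phi .
\]

\medskip
(ii) \emph{Reduction to a residual.} We use the residual argument of Davis and Kahan \cite{DK} row by row. The error is split at a threshold, in the spirit of \cite{RW}. The identities
\[
\be_i\T\bXi\bW\bTh^{-1}=\be_i\T\bW(\bI-\mu_i\bTh^{-1}),\qquad
\be_j\T\bXi\oQ=\be_j\T\oQ(\bTh_0-\mu_j\bI)
\]
give
\[
x_i(1-\mu_i/\theta)_+^2\le\|\be_i\T\bXi\bW\bTh^{-1}\|^2,\qquad
y_j(1-\theta/\mu_j)_+^2\le\|\be_j\T\bXi\|^2/\mu_j^2 .
\]
Assume $\mathcal G$ holds. If $\mu_i\le c_0\mu_*/2$, then $1-\mu_i/\mu_j\le2(1-\mu_i/\theta)_+$. Otherwise $d_i\le C\mu_*^{-1}\max_ld_l\mu_l$, and we use $1-\mu_i/\mu_j\le(1-\mu_i/\theta)_++(1-\theta/\mu_j)_+$. Let $\bM=\diag(\sqrt{d_i})$, and let $\bXi_H$ consist of the rows of $\bXi$ in $H$. Then
\[
F\le4\|\bM\bXi_H\bW\bTh^{-1}\|_F^2+\frac{C\max_ld_l\mu_l}{\mu_*}\sum_{j\in T}\frac{\|\be_j\T\bXi\|^2}{\mu_j^2}.
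\]
By \eqref{eq:var}, the last sum has mean at most $L/(N\mu_*)$. It remains to prove
\begin{equation}\label{eq:goal}
E\big[1_{\mathcal G}\|\bM\bXi_H\bW\bTh^{-1}\|_F^2\big]\le C\Phi .
\end{equation}
If $\mu_*>1/4$, this follows from \eqref{eq:var} and $\|\bTh^{-1}\|\le C$. From now on, assume $\mu_*\le1/4$.

\medskip
(iii) \emph{Decomposition of the residual.} Construct \eqref{eq:S} independently for each sketch, and let $\oS$ and $\bar\tau$ be the averages. Now $E_T$ conditions on all $N$ blocks $\bY_T$. The rows of $E_T\oS$ in $H$ are $[\bar\tau\bD_H^{-1},\bm0]$. Hence
\begin{equation}\label{eq:dec}
\bXi_H=\bXi_0+[\bXi_1,\bm0]+[\bm0,\oS_{HT}],
\end{equation}
where
\[
\bXi_0=\big(\oR-\oS-E(\oR-\oS)\big)_H+[(\bar\tau-E\tau)\bD_H^{-1},\bm0],\qquad
\bXi_1=\oS_{HH}-\bar\tau\bD_H^{-1}.
\]
By independence and Lemma~\ref{lem:S}(b), $E\|\be_i\T\bXi_0\|^2\le C\mu_i\mu_*/N$. Since $\|\bTh^{-1}\|\le C/\mu_*$ on $\mathcal G$, the first term of \eqref{eq:dec} contributes at most $C\Phi$ to \eqref{eq:goal}.

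For the other two terms, put $u_1=\sum_id_ib_i$ and $u_\infty=\max_id_ib_i$. Lemma~\ref{lem:S}(b) gives
\begin{equation}\label{eq:sc}
u_1\bar\kappa\le2\sum_id_i\mu_i,\qquad u_\infty\bar\kappa\le2\max_id_i\mu_i,\qquad b_\ell\bar\kappa\le2\mu_*,\qquad E\bar\tau^2\le C\bar\kappa^2 .
\end{equation}

\medskip
(iv) \emph{The diagonal block.} We have $\|\bM\bXi_1\bW_H\bTh^{-1}\|_F^2\le x\|\bM\bXi_1\|^2/\theta^2$. From $\oR\succeq\theta\bW\bW\T$ and $\oP\succeq(1-\theta)\oQ\,\oQ\T$ we get $\theta x\le\tr\oR_{HH}$ and $(1-\theta)x\le\tr\oP_{TT}$. These two traces are equal, so $x\le2\tr\oR_{HH}$. Lemma~\ref{lem:S}(a) then gives $(E_Tx^2)^{1/2}\le C\beta\bar\tau$.

Let $\widetilde\bK$ be block diagonal with blocks $\bK_{[s]}$. Then
\begin{equation}\label{eq:wish}
\oS_{HH}=N^{-1}\bD_H^{-1/2}\widetilde\bG\widetilde\bK\widetilde\bG\T\bD_H^{-1/2},
\end{equation}
where $\widetilde\bG$ is standard Gaussian under $E_T$. We have $\tr\widetilde\bK=N\bar\tau$, $\|\widetilde\bK\|\le1/\beta$ and $\|\widetilde\bK\|_F^2\le N\bar\tau/\beta$. By \eqref{eq:G2},
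\[
(E_T\|\bM\bXi_1\|^4)^{1/2}\le\frac C{N^2\beta}\big\{u_1+N\bar\tau(u_1b_\ell+u_\infty\beta)\big\}.
\]
The conditional Cauchy--Schwarz inequality and \eqref{eq:sc} yield
\[
E[x\|\bM\bXi_1\|^2]\le\frac CN\Big\{\frac{u_1\bar\kappa}N+(u_1b_\ell+u_\infty\beta)\bar\kappa^2\Big\}\le C\mu_*\Big(\mu_*+\frac1N\Big)\Phi .
\]
Dividing by the lower bound for $\theta^2$ on $\mathcal G$ leaves at most $C\Phi$.

\medskip
(v) \emph{The off-diagonal block.} The matrix $\oS_{TT}$ is almost surely invertible and is fixed under $E_T$. Thus
\[
\|\bM\oS_{HT}\bW_T\bTh^{-1}\|_F^2\le\Gamma\,\|\oS_{TT}^{1/2}\bW_T\bTh^{-1}\|^2,\qquad
\Gamma=\|\bM\oS_{HT}\oS_{TT}^{-1/2}\|_F^2 .
\]
For one sketch, $\beta\bY_T\bK^2\bY_T\T=\bS_{TT}-(\bS_{TT})^2$ and $\tr(\bI-\bS_{TT})=\beta\tau$. Under $E_T$, row $i$ of $\oS_{HT}$ is therefore centered Gaussian with covariance
\[
\frac{b_i}{N^2\beta}\sum_s\big\{\bS_{[s],TT}-(\bS_{[s],TT})^2\big\}\preceq\frac{b_i}{N\beta}\big\{\oS_{TT}-(\oS_{TT})^2\big\}.
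\]
It follows that $(E_T\Gamma^2)^{1/2}\le\sqrt3\,E_T\Gamma\le\sqrt3\,u_1\bar\tau/N$.

To bound the other factor, put $\zeta=(\|\bY_H\bK^{1/2}\|-1)_+$ for each sketch. Then $\|\bS\|\le1+(1+\zeta)^2\le3+2\zeta^2$. As $\bS$ and $\bR$ have the same range, $\bS\preceq3\bR+2\zeta^2\bI$. Let
\[
\psi=\frac2N\sum_s\zeta_{[s]}^2+\|\oS_{HH}\| .
\]
By \eqref{eq:G1}, $(E_T\zeta^4)^{1/2}\le Cb_\ell\tau$. Applying \eqref{eq:G1} to \eqref{eq:wish} as well, we get $(E_T\psi^2)^{1/2}\le C(b_\ell\bar\tau+1/N)$.

For a unit vector $\bz$, the vector $\bv=\bW\bTh^{-1}\bz$ satisfies $\|\bv\|\le1/\theta$ and $\bv\T\oR\bv\le1/\theta$. Since $\oS$ is positive semidefinite,
\[
\bv_T\T\oS_{TT}\bv_T\le2\bv\T\oS\bv+2\bv_H\T\oS_{HH}\bv_H\le\frac6\theta+\frac{2\psi}{\theta^2}.
\]
By the conditional Cauchy--Schwarz inequality and \eqref{eq:sc}, the contribution to \eqref{eq:goal} is at most
\[
\frac{Cu_1}N\,E\Big[\frac{\bar\tau}{\mu_*}+\frac{\bar\tau(b_\ell\bar\tau+1/N)}{(\mu_*+1/N)^2}\Big]\le\frac{Cu_1\bar\kappa}{N\mu_*}\le C\Phi .
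\]
This proves \eqref{eq:goal} and the lemma.\qed

\subsection{Proofs of Theorems~\ref{thm:sub} and \ref{thm:low}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
The loss equals $2x=2\sum w_{ij}$. For $i\in H$ and $j\in T$, \eqref{eq:gap} gives
\[
\frac23\gamma\le1-\frac{\mu_i\lambda_j}{\mu_j\lambda_i}\le\Big(1-\frac{\mu_i}{\mu_j}\Big)+\Big(1-\frac{\lambda_j}{\lambda_i}\Big).
\]
Apply Lemma~\ref{lem:main} with unit weights to the model and to its dual. Duality exchanges $\oQ$ with $\bW$ and leaves the numbers $w_{ij}$ unchanged. We obtain
\[
\gamma^2Ex\le\frac CN\Big(\frac L{\mu_*}+\frac L{\lambda_\ell}\Big).
\]
For some $t\in[a_*,a_\ell]$ we have $\varrho=t\beta+t^{-1}\sum_{j\in T}a_j$. By Lemmas~\ref{lem:S}(a) and \ref{lem:count},
\[
L\le3\Big(\beta\sum_{j\in T}a_j\Big)^{1/2}\le\frac32\varrho .
\]
By \eqref{eq:col} and $\lambda_*\le L$,
\[
L/\mu_*=L+\lambda_*L/\mu_*\le2L+a_*\beta\le4\varrho .
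\]
Duality preserves $\varrho$, so $L/\lambda_\ell\le4\varrho$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
The singular values $\widehat\sigma_i$ of $\oQ\T\bA$ satisfy $\widehat\sigma_i\le\sigma_i$. Hence
\[
\|\bA-\widehat\bA_k\|_F^2-\Delta_k=\sum_{i\le k}(\sigma_i^2-\widehat\sigma_i^2)\le\sum_{i\le\ell}(\sigma_i^2-\widehat\sigma_i^2)=\|\bA-\oQ\,\oQ\T\bA\|_F^2-\Delta_\ell=:\mathcal E .
\]
This is the first inequality in \eqref{eq:low}. For the second, choose $d_i=\sigma_i^2/\lambda_i$ and put $f_i=d_i\mu_i=\sigma_i^{-4q}\kappa_i$.

(i) \emph{We have $\Phi(d)\le C\varepsilon\Delta_k$.} For $i\le h\le\ell$, keep the terms $j>h$ in \eqref{eq:row} and multiply by $\sigma_i^{-4q}$. Since $\lambda_j\kappa_j\le a_j$,
\[
f_i\Big(\sum_{j>h}\lambda_j-\lambda_i\Big)\le\Delta_h .
\]
As $\sum_{j>k}\lambda_j\ge p$, the choice $h=k$ gives $f_i\le\Delta_k/(p-1)$ for $i\le k$. For $i>k$ we use $f_i\lambda_i\le\sigma_i^2$. In both cases $f_i\lambda_i\le\Delta_k$, so the choice $h=\ell$ gives $Lf_i\le2\Delta_k$. Altogether,
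\begin{equation}\label{eq:f}
\sum_{i\in H}f_i\lambda_i\le\frac{\ell-1}{p-1}\Delta_k,\qquad \sum_{i\in H}f_i\mu_i\le L\max_{i\in H}f_i\le2\Delta_k .
\end{equation}
This proves the claim when $\mu_*>1/4$. If $\mu_*\le1/4$, Lemma~\ref{lem:S}(b) gives $f_i\le6\sigma_*^{-4q}\kappa_*\le8\sigma_*^2\mu_*$. Since $L\le\ell\mu_*$ and $\sigma_*^2\le\Delta_k/p$, we get $\Phi(d)\le16\ell\sigma_*^2/N\le16\varepsilon\Delta_k$.

(ii) \emph{The excess error is controlled by $F=F(d)$.} We have
\[
\mathcal E=\sum_{i\in H}\sigma_i^2x_i-\sum_{j\in T}\sigma_j^2y_j=\sum w_{ij}(\sigma_i^2-\sigma_j^2).
\]
By \eqref{eq:gap}, $\sigma_i^2-\sigma_j^2\le\sigma_i^2(1-a_j/a_i)\le\frac32d_i(1-\mu_i/\mu_j)$. The Cauchy--Schwarz inequality gives $\mathcal E^2\le\frac94F\sum_id_ix_i$. Next,
\[
d_i=\sigma_i^2+f_i\lambda_i+f_i\mu_i\le2\sigma_i^2+f_i\mu_i,\qquad \sum_{i\in H}\sigma_i^2x_i\le\mathcal E+\Delta_\ell .
\]
With \eqref{eq:f}, these imply $\sum_id_ix_i\le2\mathcal E+4\Delta_k$. Solving the quadratic inequality,
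\[
\mathcal E\le\tfrac92F+3(F\Delta_k)^{1/2}.
\]
Take expectations, and apply Jensen's inequality, Lemma~\ref{lem:main} and (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Here we work in the original coordinates. Fix $1\le h\le\ell<r$ and $\delta>0$. Let $a_1=\dots=a_h=1+\delta$ and $a_{h+1}=\dots=a_r=1$. Take $\bA=\bU\bm\Sigma$, with $\bU$ Haar distributed on the orthogonal group of order $r$. Put
\[
\bm\Pi=\bU\T\oQ\,\oQ\T\bU,\qquad z=E\sum_{i\le h}(1-\Pi_{ii}),
\]
where the expectation includes $\bU$.

The sketched subspaces can be generated from $N\ell$ independent centered Gaussian vectors with covariance $\bU\bD\bU\T$. By duality, they can also be generated from $N(r-\ell)$ such vectors with covariance $\bU\bD^{-1}\bU\T$. Use the smaller sample. For $i\le h<j$, consider the path $\bU\exp\{t(\be_i\be_j\T-\be_j\be_i\T)\}$. Its score $s_{ij}$ at $t=0$ is $\pm\delta/\sqrt{1+\delta}$ times a sum, over the sample, of products of two independent standard normal variables. Thus
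\[
Es_{ij}^2=\mathcal I:=N\min\{\ell,r-\ell\}\frac{\delta^2}{1+\delta}.
\]
By Haar invariance, $E\Pi_{ij}$ does not change along the path. Differentiating at $t=0$ gives $E(\Pi_{ii}-\Pi_{jj})=-E(\Pi_{ij}s_{ij})$. Sum over $i\le h<j$, and use $\tr\bm\Pi=\ell$ and $\sum_{j\ne i}\Pi_{ij}^2\le1-\Pi_{ii}$. The Cauchy--Schwarz inequality gives
\[
h(r-\ell)-rz\le\{h(r-h)\,\mathcal I\,z\}^{1/2}.
\]
Consequently,
\begin{equation}\label{eq:vt}
z\ge\min\Big\{\frac{h(r-\ell)}{2r},\ \frac{h(r-\ell)^2}{4(r-h)\mathcal I}\Big\}.
\end{equation}
Some fixed $\bU$ has expected loss at least as large as this average.

(a) Take $h=k$ and $r=\ell+p\le2\ell$, so that $\Delta_k=2p$. Since $\bA\bA\T=\bI+\delta\bU_k\bU_k\T$, the $k$ largest eigenvalues of $\oQ\T\bA\bA\T\oQ$ sum to $k+\delta\sum_{i\le k}\Pi_{ii}$. The expected excess error is therefore $\delta z$. By \eqref{eq:vt},
\[
\frac{\delta z}{\Delta_k}\ge\frac k{16\ell}\min\Big\{2\delta,\ \varepsilon\Big(1+\frac1\delta\Big)\Big\}.
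\]
Choose $\delta=\max\{\varepsilon,\sqrt\varepsilon\}$.

(b) Take $h=\ell$ and $\delta=\gamma/(1-\gamma)$. The expected loss is $2z$, and $\mathcal I\le2N\gamma^2\min\{\ell,r-\ell\}$. The claim follows from \eqref{eq:vt} and $\max\{\ell,r-\ell\}\ge r/2$.\qed

\end{document}
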